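# The Exact Linear Rate of Variance Reduced Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best possible linear rate for minimizing an average of $n$ convex $L$-smooth functions plus a $\mu$-strongly convex regularizer from independently sampled component gradients. For every $n$ and every $\kappa=L/\mu$, the optimal contraction factor per gradient is $\rho=1-\theta/n$, where $\theta$ is the positive root of
$$(n+\kappa)\theta^2+2n\theta=3n+\frac{\kappa}{\kappa+1}.$$
We give a single-loop proximal method with this factor. We also prove a matching lower bound that puts no restriction on query points, memory or computation. When $\kappa\gg n\gg1$, we have $1-\rho\approx c/\sqrt{n\kappa}$ with $c=\sqrt3$, whereas the earlier results known to us place $c$ between $1/\sqrt3$ and $4$. Finally, we show that no rule for selecting components, including full gradients and reshuffling, can achieve $c>2$.

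## 1 Introduction

Variance reduced stochastic gradient descent (VR-SGD) methods such as SVRG [7] and SAGA [3] converge linearly on strongly convex finite sums. Shang, Liu, Cheng, Ng and Yoshida [11] added a sufficient decrease step and momentum to both methods in order to lower their contraction factors. Their main theorem gives a smaller factor per epoch than the standard bound for proximal SVRG, and a complexity of $O((n+\kappa)\log(1/\epsilon))$.

Accelerated methods [1, 8, 9, 12, 16] reduce this to $O((n+\sqrt{n\kappa})\log(1/\epsilon))$, in some cases up to a logarithm. For $\kappa\ge n$ and small $\epsilon$, this order cannot be improved [8, 15]. These results do not identify the smallest possible contraction factor, because their upper and lower bounds have different exponents. For a single function the answer is known: it is the factor of the triple momentum method [4, 13, 14].

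This paper answers the question for finite sums with independent sampling. The contributions are as follows.

- We propose SAGA-TM, which uses one component gradient and one proximal step per iteration. A sufficient decrease inequality for the sampled component pays exactly for the noise in the update.
- We prove that SAGA-TM has the factor $\rho=1-\theta/n$. It needs at most $n+\sqrt{n\kappa/3}$ gradients for each factor $e$ of accuracy. For $\kappa\gg n$, this is one third of the best previous guarantee we know.
- We prove that no method with independently and identically distributed indices has a smaller factor, for any $n$ and $\kappa$.
- We prove that, as $\kappa\to\infty$, arbitrary adaptive selection of components can improve the exponent by a factor of at most $2/\sqrt3<1.155$.

## 2 Preliminary and Related Work

We consider
$$\min_{x\in\mathbb R^d}F(x)=f(x)+r(x),\qquad f=\frac1n\sum_{i=1}^nf_i,\tag{1}$$
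where each $f_i$ is convex and $L$-smooth and $r$ is $\mu$-strongly convex. The minimizer is $x^*$, and $\mathrm{prox}^r_\tau(v)=\arg\min_x\{r(x)+\|x-v\|^2/(2\tau)\}$.

Theorem 1 and Corollary 1 of [11] state that an epoch of SVRG-SD with $m$ inner steps multiplies the expected objective gap by at most
$$\frac{9}{(7+18\widehat\beta)m}+\frac{2}{7+18\widehat\beta}+\frac{171\kappa}{(14+36\widehat\beta)m}.\tag{2}$$
Here $\widehat\beta\ge0$ depends on the trajectory. An epoch costs at least $n+m$ gradients, so the guaranteed factor per gradient is $1-\Theta(1/(n+\kappa))$.

For $\kappa\gg n$, the guarantees of accelerated methods have the form $1-c/\sqrt{n\kappa}$ per gradient. VRADA [12] contracts by $(1+\sqrt{m/(2\kappa)})^{-1}$ per epoch, which gives $c=1/\sqrt8$ at $m=n$. SSNM [16] has $c=1/\sqrt3$, the largest value we know for component gradients. Zhou, So and Cheng [17] used triple momentum ideas to improve the constants of accelerated SVRG and of Point-SAGA. The latter needs proximal operators of the $f_i$, which is a stronger oracle.

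On the lower side, the bound of Lan and Zhou [8] corresponds to $c\le4$. It covers methods that sample independently and stay in the span of the observed gradients. Woodworth and Srebro [15] cover all randomized methods, up to constant factors. When $n\gg\kappa$, full passes are faster than independent sampling by a logarithmic factor [6, 12], so the two sampling models must be distinguished.

Our method borrows several ideas:

- A separate averaged point for each component appears in [8, 16].
- A function gap minus a squared gradient is the potential used for triple momentum and its relatives [13, 14, 17].
- Partial updates of control variates appear in [10].
- Storing the input of the proximal operator is standard in operator splitting [2].

Our lower bound uses smoothed maxima of affine functions, as in [4], and random frames, as in [15]. Its new ingredient is a coupling between the components, which lowers the constant from $2$ to $\sqrt3$. We claim no novelty for $n=1$.

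## 3 Variance Reduced SGD with Componentwise Sufficient Decrease

Dividing $F$ by $L$ changes neither $x^*$ nor $\kappa$. **In this section and in all proofs we therefore take $L=1$ and $\mu=1/\kappa$.**

### 3.1 The Sufficient Decrease Property

The criterion of [11] concerns the whole objective. We use an inequality for one component, which needs no function evaluations. Let $\alpha_i^*=\nabla f_i(x^*)$ and
$$E_i(\phi)=f_i(\phi)-f_i(x^*)-\langle\alpha_i^*,\phi-x^*\rangle-\tfrac12\|\nabla f_i(\phi)-\alpha_i^*\|^2 .$$

**Property 1.** *The function $E_i$ is nonnegative. Given $\phi,c,z\in\mathbb R^d$ and $\theta\in[0,1]$, set*
$$\phi^+=(1-\theta)\big(\phi-\nabla f_i(\phi)+c\big)+\theta z,\qquad g=\nabla f_i(\phi^+)-c .$$
*Then, with $\hat c=c-\alpha_i^*$ and $\hat z=z-x^*$,*
$$E_i(\phi^+)\le(1-\theta)E_i(\phi)-\theta\langle\hat c,\hat c-\hat z\rangle+\langle g,\theta\hat z-(1+\theta)\hat c\rangle-\|g\|^2 .\tag{3}$$

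The vector $c$ is a control variate and $g$ is the gradient residual. We will move $c$ and $z$ so as to cancel the term that is linear in $g$. The last term of (3) pays for these moves.

### 3.2 Momentum Acceleration

Let $K=\kappa+1$, and let $\theta$ be the positive root of
$$(n+\kappa)\theta^2+2n\theta=3n+\kappa/K .\tag{4}$$
The left side exceeds the right side at $\theta=1$, so $0<\theta<1$. Expanding shows that (4) is equivalent to
$$\Gamma:=\frac{(1+K\theta)^2}{K}=4n-(n-1)(1+\theta)^2 .\tag{5}$$
Define
$$\rho=1-\frac\theta n,\qquad\omega=\frac{1+\theta}2,\qquad\tau=\frac{1+\theta}\theta,\qquad\eta=\frac{\Gamma}{2n\theta},\qquad\beta=\frac{\theta^2}{\Gamma}.\tag{6}$$

**Algorithm 1 (SAGA-TM).**

**Input:** a point $x_0$ and a number of iterations $k$.

**Initialize:** $v=x_0-\tau\nabla f(x_0)$. For every $i$, set $\phi_i=x_0$, $y_i=x_0-\nabla f_i(x_0)$ and $h_i=\nabla f_i(x_0)-\nabla f(x_0)$.

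**Repeat $k$ times:**

1. Compute $z=\mathrm{prox}^r_\tau(v)$ and $s=(v-z)/\tau$.
2. Draw $i$ uniformly from $\{1,\dots,n\}$ and set $c_i=h_i-s$.
3. Set $\phi_i\leftarrow(1-\theta)(y_i+c_i)+\theta z$ and evaluate $\nabla f_i(\phi_i)$.
4. Set $g=\nabla f_i(\phi_i)-c_i$ and $y_i\leftarrow\phi_i-\nabla f_i(\phi_i)$.
5. Set $v\leftarrow v-\eta g$, and $h_j\leftarrow h_j+\omega(\mathbf 1_{j=i}-1/n)g$ for all $j$.

**Output:** $z_k=\mathrm{prox}^r_\tau(v)$. For an objective guarantee, also return $\bar x=\mathrm{prox}^r_1(z_k-\nabla f(z_k))$.

When $\kappa\gg n\gg1$, the sampled table entry moves only about halfway to the new gradient. This uses one quarter of the term $\|g\|^2$ in (3) and leaves three quarters for the step in $v$. That split is the origin of the constant $\sqrt3$.

### 3.3 Efficient Implementation

The shift $-\omega g/n$ is common to all $h_j$ and can be accumulated in one vector. The points $\phi_i$ need not be stored. An iteration therefore costs one component gradient, one proximal step and $O(d)$ arithmetic. The memory is $2n+O(1)$ vectors.

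For the elastic net $r=\lambda_1\|\cdot\|_1+\frac{\mu}2\|\cdot\|^2$, step 1 soft-thresholds $v$ at level $\tau\lambda_1$ and divides by $1+\tau\mu$. Ridge regression is the case $\lambda_1=0$.

## 4 Convergence Guarantees

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2.** The function $r$ is proper, closed and $\mu$-strongly convex.

This is the strongly convex setting of [1, 8, 12, 16], and it includes both strongly convex examples of [11]. If instead every $f_i$ is $\mu$-strongly convex with $\mu<L$, one moves $\frac\mu2\|x\|^2$ into $r$ and takes $\kappa=L/\mu-1$.

Assumption 2 is more specific than the hypothesis of [11], which asks only that $F$ be strongly convex. Our lower bounds apply to that larger class as well. Our upper bound uses Assumption 2.

### 4.1 Convergence Analysis of SAGA-TM

Let $h_i^*=\alpha_i^*-\nabla f(x^*)$ and $v^*=x^*-\tau\nabla f(x^*)$. In the normalization $L=1$, let $\Phi_k$ be the value after $k$ iterations of
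$$\Phi=\sum_{i=1}^nE_i(\phi_i)+\sum_{i=1}^n\|h_i-h_i^*\|^2+n\beta\|v-v^*\|^2 .$$

**Theorem 1.** *Under Assumptions 1 and 2, for all $n\ge1$, $\kappa>0$ and $k\ge0$, SAGA-TM satisfies $\mathbb E[\Phi_{k+1}]\le\rho\,\mathbb E[\Phi_k]$. Moreover,*
$$\mathbb E\|z_k-x^*\|^2\le\rho^k\min\Big\{\kappa\|x_0-x^*\|^2,\ \frac2\mu\big[F(x_0)-F(x^*)\big]\Big\}.$$

**Corollary 1.** *Under the same assumptions,*
$$\mathbb E[F(\bar x)-F(x^*)]\le\kappa\rho^k\,[F(x_0)-F(x^*)].$$
*For $0<\epsilon<\min\{1,\kappa\}$, the expected gap is at most $\epsilon$ times the initial gap after*
$$2n+\Big\lceil\big(n+\sqrt{n\kappa/3}\big)\log(\kappa/\epsilon)\Big\rceil$$
*component gradients.*

The proofs are in Appendices A and B. Unlike (2), the factor $\rho$ involves no quantity that depends on the trajectory.

### 4.2 Optimality of the Rate

A *method* knows $n,d,L,\mu,r$ and $x_0$. A query $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. The queries and the output $x_{\rm out}$ may be any measurable functions of earlier answers and random coins.

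An *i.i.d. method with $k$ steps* first queries each component once, in order, at points of its choice. It then makes $k$ queries whose indices are independent draws from a fixed distribution. The distribution need not be uniform, and the method may see all the indices in advance. SAGA-TM with output $z_k$ is such a method.

Define the minimax error
$$\mathcal R_k^{\rm iid}=\sup_d\ \inf_{\text{methods}}\ \sup_{\text{problems}}\ \frac{\mathbb E\|x_{\rm out}-x^*\|^2}{\|x_0-x^*\|^2}.$$
The infimum is over i.i.d. methods with $k$ steps. The problems satisfy Assumptions 1 and 2 and have $x_0\ne x^*$. Define $\mathcal R_k^{\rm any}$ in the same way for methods that make $k$ queries in total and choose their indices freely.

**Theorem 2.** *For all $n\ge1$, $\kappa>0$ and $k\ge0$,*
$$\mathcal R_k^{\rm iid}\ge\frac{\kappa^2}{4n^3(\kappa+1)^3}\,\rho^k,\qquad\qquad\mathcal R_k^{\rm any}\ge\Big(1-\sqrt{\frac n{n+\kappa}}\Big)^{2k/n}.$$

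Since $F(x)-F(x^*)\ge\frac\mu2\|x-x^*\|^2$, the same exponents limit the objective gap.

**Corollary 2.** *For all $n\ge1$ and $\kappa>0$,*
$$\lim_{k\to\infty}(\mathcal R_k^{\rm iid})^{1/k}=\rho .$$
*For fixed $n$ and $\kappa\to\infty$,*
$$\log\frac1\rho\sim\frac{\sqrt{3+1/n}}{\sqrt{n\kappa}},\qquad\limsup_{k\to\infty}\frac1k\log\frac1{\mathcal R_k^{\rm any}}\le\frac{2+o(1)}{\sqrt{n\kappa}} .$$

The proofs are in Appendices C and D. For $n=1$, (5) gives $\rho=(1-K^{-1/2})^2$, the triple momentum factor for condition number $K$.

## 5 Comparison of the Guarantees

The table gives the number of passes over the data per factor $e$ of accuracy, in the limit of large $n$. The entries are evaluations of the stated bounds, not experiments. Each inner step is charged one gradient.

| Bound | $\kappa/n=10$ | $\kappa/n=10^2$ | $\kappa/n=10^4$ |
|---|---|---|---|
| SVRG-SD [11], $m=57\kappa$, $\widehat\beta=0$ | $824$ | $8.2\cdot10^3$ | $8.2\cdot10^5$ |
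| VRADA [12], $m=n$ | $9.91$ | $29.3$ | $284$ |
| SSNM [16] | $5.48$ | $17.3$ | $173$ |
| **SAGA-TM (Theorem 1)** | **2.28** | **6.15** | **58.1** |
| Lower bound, i.i.d. indices (Theorem 2) | $2.28$ | $6.15$ | $58.1$ |
| Lower bound, arbitrary indices (Theorem 2) | $1.39$ | $4.77$ | $49.8$ |

## 6 Conclusion & Future Work

We have determined the optimal linear rate for Problem (1) under independent sampling, together with a simple method that attains it.

Two questions remain open. With arbitrary sampling and $\kappa\gg n\gg1$, the optimal constant lies in $[\sqrt3,2]$, and we do not know its value. We also obtain no new upper bound when $F$ is merely convex, or when its strong convexity cannot be moved into $r$. In those cases SAGA-TM can be applied after adding a proximal term, as in [5, 9], but this reduction does not preserve the sharp constant.

---

# Supplementary Materials

## Notations

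Throughout, $L=1$, $\mu=1/\kappa$ and $K=\kappa+1$, so $\mu K=1+\mu$. Put $s^*=-\nabla f(x^*)\in\partial r(x^*)$. A hat denotes the difference from the optimal value:
$$\hat z=z-x^*,\quad\hat s=s-s^*,\quad\hat v=v-v^*,\quad\hat h_i=h_i-h_i^*,\quad\hat c_i=c_i-\alpha_i^* .$$
Here $c_i=h_i-s$ is defined for every $i$. At the start of each iteration,
$$s\in\partial r(z),\qquad\hat v=\hat z+\tau\hat s,\qquad\hat c_i=\hat h_i-\hat s,\qquad\sum_i\hat h_i=0 .\tag{7}$$

## Appendix A: Proof of Theorem 1

**Proof of Property 1.** We use the standard inequality for a convex $1$-smooth function:
$$f_i(\phi)\ge f_i(\phi')+\langle\nabla f_i(\phi'),\phi-\phi'\rangle+\tfrac12\|\nabla f_i(\phi)-\nabla f_i(\phi')\|^2 .\tag{8}$$
Taking $\phi'=x^*$ gives $E_i\ge0$. With $Y(\phi)=\phi-\nabla f_i(\phi)$, expanding the square turns (8) into
$$E_i(\phi')\le E_i(\phi)+\langle\nabla f_i(\phi')-\alpha_i^*,\,Y(\phi')-Y(\phi)\rangle .$$
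Set $\phi'=\phi^+$. Use this inequality at $\phi$ with weight $1-\theta$, and at $x^*$ with weight $\theta$. We have $E_i(x^*)=0$, $\nabla f_i(\phi^+)-\alpha_i^*=\hat c+g$, and
$$Y(\phi^+)-(1-\theta)Y(\phi)-\theta Y(x^*)=\theta(\hat z-\hat c)-g .$$
Hence
$$E_i(\phi^+)\le(1-\theta)E_i(\phi)+\langle\hat c+g,\ \theta(\hat z-\hat c)-g\rangle ,$$
which is (3). ∎

The next lemma handles the regularizer.

**Lemma 1.** *If $s\in\partial r(z)$ and $v=z+\tau s$, then*
$$\mu(1+\mu)\|\hat z\|^2\le\beta\|\hat v\|^2\le\langle\hat s,\hat s+\hat z\rangle .$$
*Moreover, $\beta\tau^2\le1$ and $\beta\le\mu$.*

*Proof.* Since $\theta<1$, (5) gives $\Gamma\ge(1+\theta)^2$, that is, $\beta\tau^2\le1$. Also $\beta=K\theta^2/(1+K\theta)^2\le1/K\le\mu$. From $1+\tau\mu=\mu(1+K\theta)/\theta$ we get
$$\beta(1+\tau\mu)^2=\mu(1+\mu).$$

Write $\hat s=\mu\hat z+\xi$. Strong convexity of $r$ gives $\langle\xi,\hat z\rangle\ge0$. Now
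$$\beta\|\hat v\|^2=\mu(1+\mu)\|\hat z\|^2+2\beta\tau(1+\tau\mu)\langle\xi,\hat z\rangle+\beta\tau^2\|\xi\|^2,$$
$$\langle\hat s,\hat s+\hat z\rangle=\mu(1+\mu)\|\hat z\|^2+(1+2\mu)\langle\xi,\hat z\rangle+\|\xi\|^2 .$$
Both inequalities follow, because $\beta\tau^2\le1$ and
$$2\beta\tau(1+\tau\mu)\le2\sqrt{\mu(1+\mu)}\le1+2\mu .\qquad∎$$

**Proof of Theorem 1.** Consider an iteration that draws $i$. All hatted quantities refer to the start of the iteration.

Since $\sum_j\hat h_j=0$, step 5 changes $\sum_j\|\hat h_j\|^2$ by
$$(1+\theta)\langle\hat h_i,g\rangle+\frac{(n-1)(1+\theta)^2}{4n}\|g\|^2 .$$
It changes $n\beta\|\hat v\|^2$ by
$$-\theta\langle\hat v,g\rangle+\frac{\Gamma}{4n}\|g\|^2 .$$
By (5), the two coefficients of $\|g\|^2$ sum to $1$. By (7),
$$\theta\hat v-(1+\theta)\hat h_i=\theta\hat z-(1+\theta)\hat c_i .$$
Adding (3), we see that every term containing $g$ cancels:
$$\Phi_{k+1}\le\Phi_k-\theta\big[E_i(\phi_i)+\langle\hat c_i,\hat c_i-\hat z\rangle\big],\tag{9}$$
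where $\phi_i$ is the point held before the update. By (7) and Lemma 1,
$$\sum_i\langle\hat c_i,\hat c_i-\hat z\rangle=\sum_i\|\hat h_i\|^2+n\langle\hat s,\hat s+\hat z\rangle\ge\sum_i\|\hat h_i\|^2+n\beta\|\hat v\|^2 .$$
Averaging (9) over $i$ therefore gives $\mathbb E[\Phi_{k+1}\mid\text{past}]\le(1-\theta/n)\Phi_k$.

It remains to bound $\Phi_0$. Put
$$\hat x=x_0-x^*,\qquad\delta_i=\nabla f_i(x_0)-\alpha_i^*,\qquad\bar\delta=\frac1n\sum_i\delta_i,$$
$$D=f(x_0)-f(x^*)-\langle\nabla f(x^*),\hat x\rangle .$$
Initially $\hat h_i=\delta_i-\bar\delta$ and $\hat v=\hat x-\tau\bar\delta$. Thus
$$\frac{\Phi_0}n=D+\frac1{2n}\sum_i\|\delta_i\|^2-\|\bar\delta\|^2+\beta\|\hat x-\tau\bar\delta\|^2\le2D+\mu\|\hat x\|^2 .$$
The inequality uses $E_i(x_0)\ge0$, $\langle\hat x,\bar\delta\rangle\ge0$, $\beta\tau^2\le1$ and $\beta\le\mu$.

By smoothness of $f$, the right side is at most $(1+\mu)\|\hat x\|^2$. By strong convexity of $r$, it is also at most $2[F(x_0)-F(x^*)]$. Finally, Lemma 1 and $E_i\ge0$ give $\mu(1+\mu)\|z_k-x^*\|^2\le\Phi_k/n$. Both stated bounds follow. ∎

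## Appendix B: Proof of Corollary 1

By smoothness and convexity of $f$,
$$F(\bar x)\le\min_x\Big\{f(z_k)+\langle\nabla f(z_k),x-z_k\rangle+\tfrac12\|x-z_k\|^2+r(x)\Big\}\le F(x^*)+\tfrac12\|z_k-x^*\|^2 .$$
Theorem 1 now gives the first claim.

Replacing the right side of (4) by $3n$ decreases the positive root. Hence
$$\frac n\theta\le\frac{n+\sqrt{4n^2+3n\kappa}}3\le n+\sqrt{n\kappa/3}.$$
We have $\rho^k\le e^{-k\theta/n}$, and the initialization and the final step cost $n$ gradients each. This gives the second claim. ∎

## Appendix C: The Hard Instances

The minimizer will have $n$ orthogonal blocks, one for each component. A number $m_i$ records the squared norm of the part of block $i$ that is still hidden. We arrange that a query to component $i$ replaces $m_i$ by a fixed nonnegative linear combination of $m_1,\dots,m_n$.

### Parameters

For $p\in[0,1)$, define
$$\sigma=n\mu+(n-1)p,\qquad\gamma=\sqrt{n\mu+\sigma^2+(n-1)p^2},\qquad\Lambda=\gamma(1+\sigma),$$
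$$a=\frac{(\gamma-\sigma)(1+\sigma-\gamma)}\Lambda,\qquad b=\frac{p(1-p)}\Lambda .$$

**Lemma 2.** *We have $\sigma<\gamma<\sigma+\frac12$, $a+(n-1)b<1$, and $a\ge\kappa^2/(4n^2K^3)$. Furthermore:*

1. *If $p=1/(1+K\theta)$, then $a+(n-1)b=1-\theta$.*
2. *If $p=0$, then $a=\big(1-\sqrt{n/(n+\kappa)}\big)^2$.*

*Proof.* The bounds on $\gamma$ follow from $\sigma^2+n\mu\le\gamma^2\le\sigma^2+\sigma$. We also get $\gamma-\sigma\ge n\mu/(2\gamma)$. Since $\gamma\le1+\sigma\le n(1+\mu)$,
$$a\ge\frac{n\mu}{4(1+\sigma)^3}\ge\frac{\mu}{4n^2(1+\mu)^3}=\frac{\kappa^2}{4n^2K^3}.$$
Expanding the definitions gives
$$\Lambda\big(a+(n-1)b\big)=\Lambda-\gamma^2+\sigma\gamma-\big[n\mu+\sigma^2+(n-1)p^2\big].$$
The bracket equals $\gamma^2$, so
$$a+(n-1)b=1-\frac{2\gamma-\sigma}{1+\sigma}<1 .\tag{10}$$

For $p=0$ we have $b=0$, $\sigma=n/\kappa$ and $\gamma=\sqrt{\sigma(1+\sigma)}$. Then (10) gives claim 2.

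For $p=1/(1+K\theta)$ we have
$$\mu+p=p(1+\mu)(1+\theta),\qquad\mu(1+\mu)=(1+\mu)^2p^2\Gamma .$$
Using (5),
$$\gamma^2=n\mu(1+\mu)+n(n-1)(\mu+p)^2=4n^2(1+\mu)^2p^2 .$$
Equation (4) can be written as $K\theta^2-1=n(1+\mu)\big(4-(1+\theta)^2\big)$. Since $\sigma=n(\mu+p)-p$,
$$\theta+(1+\theta)\sigma=np(1+\mu)(1+\theta)^2+p(K\theta^2-1)=4np(1+\mu)=2\gamma .$$
Thus $(2\gamma-\sigma)/(1+\sigma)=\theta$, and (10) gives claim 1. ∎

### States

Fix $p\in(0,1)$, a total number of queries $T$, and $\zeta\in(0,1)$. Put $a'=\zeta^2a$ and $b'=\zeta^2b$.

The *state* $m\in(0,1]^n$ starts at $\mathbf 1=(1,\dots,1)$. A query to component $i$ leaves the other coordinates unchanged and replaces $m_i$ by
$$m_i^+=a'm_i+b'\sum_{j\ne i}m_j .\tag{11}$$
In every reachable state, $m_j^+\le m_j$ for all $j$. This holds initially by Lemma 2. It is preserved because an update decreases $m$, hence decreases every $m_j^+$, and sets the new $m_i$ equal to the old $m_i^+$.

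Let $0=t_0<t_1<\dots<t_J=1$ be a finite grid containing all coordinates of all states reachable in at most $T$ queries. Take an orthonormal family $u_{j,l}\in\mathbb R^d$, with $1\le j\le n$ and $1\le l\le J$, which we call the *frame*. For a grid point $t$, put
$$e_{j,l}=\sqrt{t_l-t_{l-1}}\;u_{j,l},\qquad w_j(t)=\sum_{l\ge1:\ t_l\le t}e_{j,l}.$$
Then $\|w_j(t)\|^2=t$. The vector $u_{j,l}$ is *hidden* in state $m$ if $t_l\le m_j$, and *visible* otherwise. A visible vector stays visible.

### Functions

Set $x_0=0$, $r=\frac\mu2\|\cdot\|^2$, and
$$x^*=-\sum_jw_j(1),\qquad\alpha_i^*=\sigma w_i(1)-p\sum_{j\ne i}w_j(1).$$
We check below that these agree with the earlier meaning of $x^*$ and $\alpha_i^*$.

A *label* is a tuple $\nu=(\nu_0,\nu_1,\dots,\nu_n)$ of grid points. Define
$$\alpha_i(\nu)=\alpha_i^*+(\gamma-\sigma)w_i(\nu_i)-\gamma w_i(\nu_0)+p\sum_{j\ne i}w_j(\nu_j),$$
$$A_{i,\nu}(y)=\langle\alpha_i(\nu),\,y-x^*+\alpha_i^*\rangle-\frac\Lambda\zeta\Big(a'\nu_i+b'\sum_{j\ne i}\nu_j-\nu_0\Big)_+ .\tag{12}$$
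Sums over $j$ always range within $\{1,\dots,n\}$. We call the subtracted term in (12) the *penalty*. With $R=\|x^*-\alpha_i^*\|+1$, let
$$\psi_i=\max_\nu A_{i,\nu},\qquad f_i(x)=\min_{\|y\|\le R}\Big\{\psi_i(y)+\tfrac12\|x-y\|^2\Big\}.\tag{13}$$
Neither $R$ nor the intercepts $A_{i,\nu}(0)$ depend on the frame or on $d$.

The function $f_i$ is a Moreau envelope. It is therefore convex and $1$-smooth, with gradient $x-y$, where $y$ is the minimizer in (13).

At $y=x^*-\alpha_i^*$, every $A_{i,\nu}$ is at most $0$. The zero label attains $0$ and has slope $\alpha_i^*$. Hence $\nabla f_i(x^*)=\alpha_i^*$. Since $\sigma-(n-1)p=n\mu$, we have $\frac1n\sum_i\alpha_i^*+\mu x^*=0$. So $x^*$ minimizes $F$, and $\|x_0-x^*\|^2=n$.

### What one query reveals

Consider a query to component $i$ in a state $m$ reached after fewer than $T$ queries. Call a label *admissible* if $\nu_j\ge m_j$ for $1\le j\le n$ and $\nu_0\ge m_i^+$. Define $\psi_i^m$ and $f_i^m$ by (13), using admissible labels only.

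An admissible slope has coefficient zero on each vector that remains hidden after the query. In block $i$ this coefficient is $\sigma+(\gamma-\sigma)-\gamma$, and in the other blocks it is $-p+p$. Consequently, $f_i^m$ depends only on the vectors that are visible after the query.

**Lemma 3.** *There is $\epsilon_0>0$, independent of $d$ and of the frame, with the following property. If $|\langle x,u\rangle|\le\epsilon_0\|x\|$ for every frame vector $u$ hidden in state $m$, then $f_i$ and $f_i^m$ have the same value and gradient at $x$.*

*Proof.* Let $y$ attain the minimum that defines $f_i^m(x)$. The optimality condition gives
$$y=\frac{x-\alpha}{1+\lambda},$$
where $\lambda\ge0$ and $\alpha$ is a convex combination of admissible slopes. With $G=\max_{i,\nu}\|\alpha_i(\nu)\|$, it follows that $\|x\|/(1+\lambda)\le R+G$. Put
$$Y_{j,l}=\frac{\langle y-x^*+\alpha_i^*,e_{j,l}\rangle}{\|e_{j,l}\|^2},\qquad\epsilon_1=\frac{\epsilon_0(R+G)}{\min_l\sqrt{t_l-t_{l-1}}}.$$

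If $u_{j,l}$ is hidden in state $m$, then $x/(1+\lambda)$ contributes at most $\epsilon_1$ in absolute value to $Y_{j,l}$. The coefficient of $e_{i,l}$ in $\alpha$ is at most $\gamma$, and $\alpha$ vanishes on the vectors that remain hidden. Therefore
$$\begin{aligned}
Y_{j,l}&\ge1-p-\epsilon_1&&\text{if }j\ne i\text{ and }t_l\le m_j,\\
Y_{i,l}&\ge1+\sigma-\gamma-\epsilon_1&&\text{if }t_l\le m_i,\\
Y_{i,l}&\le1+\sigma+\epsilon_1&&\text{if }t_l\le m_i^+ .
\end{aligned}$$

Take any label and make it admissible by the following moves, in this order. In each move, $\Delta$ is the amount by which the coordinate increases.

1. For each $j\ne i$ with $\nu_j<m_j$, raise $\nu_j$ to $m_j$. The inner product in (12) increases by at least $p(1-p-\epsilon_1)\Delta$. The penalty increases by at most $\zeta p(1-p)\Delta$.
2. If $\nu_i<m_i$, raise $\nu_i$ to $m_i$. The inner product increases by at least $(\gamma-\sigma)(1+\sigma-\gamma-\epsilon_1)\Delta$. The penalty increases by at most $\zeta(\gamma-\sigma)(1+\sigma-\gamma)\Delta$.
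3. Now $a'\nu_i+b'\sum_{j\ne i}\nu_j\ge m_i^+$. If $\nu_0<m_i^+$, raise $\nu_0$ to $m_i^+$. The inner product decreases by at most $\gamma(1+\sigma+\epsilon_1)\Delta$. The penalty decreases by exactly $\gamma(1+\sigma)\Delta/\zeta$.

Choose $\epsilon_0$ so that $\epsilon_1\le(1-\zeta)\min\{1-p,\ 1+\sigma-\gamma\}$. Then no move decreases $A_{i,\nu}(y)$, and so $\psi_i(y)=\psi_i^m(y)$.

Since $\psi_i\ge\psi_i^m$ everywhere, $y$ also attains the minimum that defines $f_i(x)$, with the same value. Both gradients equal $x-y$. ∎

## Appendix D: Proofs of Theorem 2 and Corollary 2

Draw the frame uniformly at random. In the *simulated run* of a method, a query to component $i$ in state $m$ is answered using $f_i^m$. Let $M=\sum_jm_j$ in the final state of this run.

**Lemma 4.** *For every $\delta>0$ there is a dimension $d$ such that every method making $T$ queries to the true functions (13) satisfies*
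$$\mathbb E\|x_{\rm out}-x^*\|^2\ge\mathbb E[M]-\delta .$$
*The expectations include the random frame.*

*Proof.* Let $0<\epsilon\le\epsilon_0$. Condition on all the randomness of the method, including its sampled indices.

Fix $t\le T$ and a sequence of $t$ indices, leading to a state $m$. Consider the event that the first $t$ simulated queries use these indices. By induction on $t$, this event is determined by the vectors visible in $m$. On this event, so is the next query point $x$, or the output if $t=T$.

Given the visible vectors, each hidden vector $u$ is uniform on the unit sphere of a subspace of dimension at least $d-nJ$. By Markov's inequality, $|\langle x,u\rangle|>\epsilon\|x\|$ has conditional probability at most $1/(\epsilon^2(d-nJ))$.

Sum over the hidden vectors, over the disjoint index histories, and over $t$. Outside an event of probability at most
$$P=\frac{(T+1)nJ}{\epsilon^2(d-nJ)},$$
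every simulated query and the output satisfy $|\langle x,u\rangle|\le\epsilon\|x\|$ for all currently hidden $u$. Lemma 3 then shows that the true and simulated runs coincide.

Suppose this happens, and let $w=\sum_jw_j(m_j)$ in the final state. Then $\|w\|^2=-\langle x^*,w\rangle=M\le n$. If $\|x_{\rm out}\|>2\sqrt n$, then $\|x_{\rm out}-x^*\|^2\ge n\ge M$. Otherwise,
$$\|x_{\rm out}-x^*\|\ge\frac{\langle x_{\rm out}-x^*,w\rangle}{\sqrt M}\ge\sqrt M-2n\sqrt J\,\epsilon .$$
In both cases the squared error is at least $M-4n\sqrt{nJ}\,\epsilon$. Hence
$$\mathbb E\|x_{\rm out}-x^*\|^2\ge\mathbb E[M]-4n\sqrt{nJ}\,\epsilon-nP .$$
Choose $\epsilon$ small, and then $d$ large. ∎

**Proof of Theorem 2.** For each method, some fixed frame gives at least the average error. Also $\|x_0-x^*\|^2=n$, and $\delta$ in Lemma 4 is arbitrary. It therefore suffices to bound $\mathbb E[M]/n$ from below, uniformly over methods.

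*Independent indices.* Take $p=1/(1+K\theta)$ and $T=n+k$. After the first pass, (11) gives $m\ge a'\mathbf 1$ entrywise.

Let $B$ be the symmetric matrix with diagonal entries $a'$ and off-diagonal entries $b'$. By Lemma 2,
$$(I-B)\mathbf 1=\theta'\mathbf 1,\qquad\theta'=1-\zeta^2(1-\theta).$$
Let $\pi$ be the sampling distribution, and put $\Pi=\mathrm{diag}(\pi)$ and $H=I-\Pi(I-B)$. The matrix $H$ has nonnegative entries. By (11), each sampled query multiplies the expected state by $H$. Thus
$$\mathbb E[M]\ge a'\,\mathbf 1^\top H^k\mathbf 1 .$$

We claim that $H$ has a real eigenvalue that is at least $1-\theta'/n$. If some $\pi_i=0$, then $1$ is an eigenvalue. Otherwise $\Pi(I-B)$ is similar to the symmetric matrix $\Pi^{1/2}(I-B)\Pi^{1/2}$. The Rayleigh quotient of this matrix at $\Pi^{-1/2}\mathbf 1$ is
$$\frac{n\theta'}{\sum_i\pi_i^{-1}}\le\frac{\theta'}n ,$$
which proves the claim.

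The sum of the entries of a nonnegative matrix is at least its spectral radius. Hence
$$\mathcal R_k^{\rm iid}\ge\frac{a'}n\Big(1-\frac{\theta'}n\Big)^k .$$
Let $\zeta\uparrow1$ and use the lower bound on $a$ from Lemma 2.

*Arbitrary indices.* Take $T=k$. If component $i$ is queried $k_i$ times in the simulated run, then (11) gives $m_i\ge(a')^{k_i}$. Since $\sum_ik_i=k$, the arithmetic–geometric mean inequality gives $M/n\ge(a')^{k/n}$ in every run. Let $\zeta\uparrow1$ and $p\downarrow0$. As $a$ is continuous in $p$, claim 2 of Lemma 2 finishes the proof. ∎

**Proof of Corollary 2.** Theorems 1 and 2 give
$$\frac{\kappa^2}{4n^3K^3}\,\rho^k\le\mathcal R_k^{\rm iid}\le\kappa\rho^k .$$
Taking $k$-th roots proves the limit. For fixed $n$ and $\kappa\to\infty$, (4) gives $\theta\to0$ and $\kappa\theta^2\to3n+1$. This yields the expansion of $\log(1/\rho)$. The last claim follows from Theorem 2 and
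$$-\frac2n\log\Big(1-\sqrt{\frac n{n+\kappa}}\Big)\sim\frac2{\sqrt{n\kappa}} .\qquad∎$$
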